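# Worst-Case Accumulation of Marginal Error in the Bidirectional Schrödinger Bridge Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers based on the Schrödinger Bridge Flow are trained on their own samples. To keep errors from accumulating, they fit a forward and a backward model, each on the output of the other. We determine what this achieves when all that is known about each model is that its excess regression loss is at most $\delta$. For marginals with finite second moments, the squared Hellinger error of the generated marginals is at most $(1+S_n)\delta$, where $S_n$ is the sum of the first $n$ stepsizes. In dimension $d\ge3$, this bound is attained up to a universal constant, until it saturates, for *every* pair of marginals with finite second moments and entropies, every noise level and every stepsize schedule. In that setting and with unit steps the constant is exact: the worst-case error tends to $\min(\xi,2)$ as $\delta\to0$ and $n\delta\to\xi$. Bidirectional training then postpones the worst-case loss of the marginals from flow time $\Theta(\delta^{-1/2})$ to $\Theta(\delta^{-1})$. It does not prevent it, even for Gaussian data.

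## 1 Introduction

Iterative Markovian Fitting (IMF) computes the Schrödinger Bridge (SB) between two distributions $\pi_0$ and $\pi_1$ through a sequence of regression problems (Peluchetti, 2023; Shi et al., 2023). De Bortoli et al. (2024) identified IMF as the unit-step discretisation of a flow of path measures. They proved that the discretisation with stepsize $\alpha\in(0,1]$, called $\alpha$-IMF, also converges to the SB. Their theorem assumes that every regression is solved exactly.

In practice, each regression leaves an error, which enters the training data of the next. Diffusion Schrödinger Bridge Matching (DSBM) and its online version $\alpha$-DSBM address this with a *bidirectional* procedure, in which a forward model learns from a backward model and conversely. De Bortoli et al. (2024, Appendix I) study this device for standard Gaussian marginals, unit steps and a drift error proportional to $x$. They derive the covariance recursions and observe that the error stays bounded, whereas it explodes for forward-only training.

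In this paper, we ask how far that conclusion extends to errors that are small in the training loss, which is the quantity the algorithm minimises. Suppose that each excess loss is at most $\delta$, and let the *flow time* $S_n$ be the sum of the first $n$ stepsizes.

- **Upper bound** (Theorem 1). If the marginals have finite second moments, their squared Hellinger error is at most $(1+S_n)\delta$. No contraction, log-concavity or density ratio bound is needed.
- **Lower bound** (Theorem 2). If moreover $d\ge3$ and the marginals have finite entropy, smooth and compactly supported drifts achieve this growth, whatever the data, the noise level and the stepsizes. For unit steps, the two bounds agree asymptotically, constant included.
- **Comparison** (Proposition 5). For the same class of marginals, forward-only training has worst-case total variation error of order $\min\{(1+S_n)\sqrt\delta,1\}$.

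The lower bound is our main result. It holds even for data on which the exact algorithm is expected to contract quickly, and it rests on a property of the *exact* Markovian projection: distant outliers in one model create empty regions in the next.

**Notation.** For a measure $\mu$ and a Markov kernel $\mathrm K$, we write $\mu\otimes\mathrm K$ for the joint measure and $\mu\mathrm K$ for its second marginal. A coupling $\Pi$ on $\mathbb R^d\times\mathbb R^d$ has marginals $\Pi_0,\Pi_1$, and $\Pi^\top$ is obtained by swapping its coordinates. The total variation norm is $\|\mu-\nu\|=\int|\mathrm d\mu-\mathrm d\nu|$. The squared Hellinger distance is $\mathrm H^2(\mu,\nu)=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2\in[0,2]$, and $\mathrm H^2\le\|\mu-\nu\|\le2\mathrm H$. A probability measure is *regular* if it has a finite second moment and a density with finite entropy. We write $x=(x^1,x')\in\mathbb R\times\mathbb R^{d-1}$, denote the first basis vector by $\mathbf e$, and let $\mathrm B(z,r)$ be the closed ball.

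## 2 Bridge matching and inexact $\alpha$-IMF

**Markovian projection.** Fix a noise level $\varepsilon>0$ and a coupling $\Pi$ with finite second moment. Let $(X_0,X_1)\sim\Pi$, let $\beta$ be an independent standard Brownian bridge, and set
$$X_t=(1-t)X_0+tX_1+\sqrt\varepsilon\,\beta_t,\qquad V_t=\frac{X_1-X_t}{1-t}=X_1-X_0-\frac{\sqrt\varepsilon\,\beta_t}{1-t}.\tag{1}$$
For $t\in(0,1)$, let $\rho_t$ be the density of $X_t$. Bridge matching regresses $V_t$ on $X_t$, and its exact solution is $v^\Pi_t(x)=\mathbb E[V_t\mid X_t=x]$. The *excess loss* of a drift $v$, in Kullback–Leibler units, is
$$\mathcal E(v,\Pi)=\frac1{2\varepsilon}\int_0^1\!\!\int|v_t(x)-v_t^\Pi(x)|^2\rho_t(x)\,\mathrm dx\,\mathrm dt.\tag{2}$$

A drift generates samples through
$$\mathrm dX_t=v_t(X_t)\,\mathrm dt+\sqrt\varepsilon\,\mathrm dB_t.\tag{3}$$
By a solution we mean a continuous weak solution on $[0,1]$ such that $\int_0^T|v_t(X_t)|^2\mathrm dt<\infty$ almost surely for each $T<1$. Its law is unique (Karatzas and Shreve, 1991, Proposition 5.3.10). We write $\mathrm K_v(x,\cdot)$ for the law of $X_1$ given $X_0=x$, and $\mathrm K^\Pi=\mathrm K_{v^\Pi}$. The solution $\mathbb M^\Pi$ with drift $v^\Pi$ and initial law $\Pi_0$ is the *Markovian projection*. It has the same time marginals as (1), so $\Pi_0\mathrm K^\Pi=\Pi_1$.

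**Bidirectional runs.** Fix stepsizes $\alpha_n\in(0,1]$ and let $S_n=\sum_{k<n}\alpha_k$. We orient each training coupling in the direction of the model that is fitted to it.

**Definition (Inexact bidirectional $\alpha$-IMF).** A *run* is a sequence of drifts $(v^{n,\to},v^{n,\leftarrow})_{n\ge0}$ for which (3), started from $\pi_0$ and $\pi_1$ respectively, has a solution with square integrable endpoints. Its training couplings are $\Pi^{0,\to}=\pi_0\otimes\pi_1$, $\Pi^{0,\leftarrow}=\pi_1\otimes\pi_0$ and
$$\begin{aligned}\Pi^{n+1,\to}&=(1-\alpha_n)\Pi^{n,\to}+\alpha_n(\pi_1\otimes\mathrm K_{v^{n,\leftarrow}})^\top,\\ \Pi^{n+1,\leftarrow}&=(1-\alpha_n)\Pi^{n,\leftarrow}+\alpha_n(\pi_0\otimes\mathrm K_{v^{n,\to}})^\top.\end{aligned}\tag{4}$$
Its losses are $\delta_n=\max\{\mathcal E(v^{n,\to},\Pi^{n,\to}),\mathcal E(v^{n,\leftarrow},\Pi^{n,\leftarrow})\}$. It is *$\delta$-accurate* if $\delta_n\le\delta$ for all $n$.

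With $\delta=0$ and $\alpha_n\equiv\alpha$, this is the bidirectional non-parametric scheme of De Bortoli et al. (2024). With $\alpha_n\equiv1$, it consists of two interleaved DSBM sequences, as in their Appendix I. We state our results for the generated marginal
$$\nu^n=\pi_0\mathrm K_{v^{n,\to}},$$
which equals $\pi_1$ when $\delta=0$. The backward statements are symmetric.

## 3 Accumulation of error along the flow

### 3.1 An upper bound

The forward model is trained on paths starting from $\Pi_0^{n,\to}$, but it is run from $\pi_0$. The density ratio of these laws can be unbounded, so the loss does not control the drift error along the generated paths. The triangle inequality avoids this difficulty, but only gives a total variation error of order $(1+S_n)\sqrt\delta$. In fact, the *squared* errors add.

**Theorem 1 (Additivity of errors).** *Let $d\ge1$ and $\varepsilon>0$, and let $\pi_0,\pi_1$ have finite second moments. Every run satisfies*
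$$\mathrm H^2(\nu^n,\pi_1)\le\delta_n+\sum_{k<n}\alpha_k\delta_k .$$

The proof tracks a divergence $\mathrm D\ge\mathrm H^2$. For probability measures with densities $a,b$ with respect to a common measure, it is
$$\mathrm D(\mu,\nu)=2-\int\min(a,b)\big(2+|\log(a/b)|\big),\tag{5}$$
where the integrand is zero if $ab=0$. An inexact step raises $\mathrm D$ by at most its loss. Since $\mathrm D$ is symmetric, it is unaffected when the training law and the sampling law exchange roles at a change of direction.

### 3.2 A matching lower bound for all regular data

**Theorem 2 (Errors can always accumulate).** *Let $d\ge3$ and $\varepsilon>0$, let $\pi_0,\pi_1$ be regular, and let $(\alpha_n)$ be any schedule. For $\delta\in(0,1]$, set*
$$\kappa=\frac{\delta}{c_\star+3\sqrt\delta},\qquad c_\star=\begin{cases}2&\text{if }\alpha_n\equiv1,\\3&\text{otherwise.}\end{cases}$$
*For every $\bar n\in\mathbb N$ and every compact $\mathsf C\subset\mathbb R^d$, there is a $\delta$-accurate run with smooth, compactly supported drifts such that, for all $n\le\bar n$,*
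$$\mathrm H^2(\nu^n,\pi_1)\ge\min\{(1+2S_n)\kappa,\ 2-2\sqrt\kappa\},\qquad\nu^n(\mathsf C)\le e^{-\kappa S_n}.$$

By data processing, the first inequality also bounds from below the squared Hellinger distance between the forward model and the SB. The second shows that the failure is visible in the weak topology.

Let $W_n(\delta)$ be the supremum of $\mathrm H^2(\nu^n,\pi_1)$ over all $\delta$-accurate runs. The two theorems give the following.

**Corollary (Worst-case error).** *Under the assumptions of Theorem 2:*

1. *$W_n(\delta)$ is within universal constant factors of $\min\{(1+S_n)\delta,1\}$.*
2. *If $\alpha_n\equiv1$, $\delta\to0$ and $n\delta\to\xi$, then $W_n(\delta)\to\min(\xi,2)$.*
3. *For any schedules, if $\delta\to0$ and $S_n\delta\to\xi$, then every limit point of $W_n(\delta)$ lies between $\min(2\xi/3,2)$ and $\min(\xi,2)$.*
4. *If $\sum_n\alpha_n=\infty$, then $W_n(\delta)\to2$ as $n\to\infty$, for every $\delta>0$.*

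For the last point, choose $\mathsf C$ with $\pi_1(\mathsf C)$ close to one.

The limit in point 2 does not depend on the data, the dimension or the noise level. By point 3, at a given accuracy, the schedule changes the asymptotic error per unit of flow time by a factor of at most $3/2$.

Summable stepsizes are not a way around point 4. If $\alpha_n<1$ and $\sum_n\alpha_n<\infty$, the exact iterates all dominate the positive multiple $\prod_n(1-\alpha_n)$ of $\pi_0\otimes\pi_1$. For standard Gaussian marginals the SB coupling dominates no such multiple, so they cannot converge to it.

### 3.3 Outliers and holes

Theorem 2 combines two results. The first says that a model can keep a fraction $s(x)$ of the particles starting at $x$ and send the rest to a location of our choice. The cost is $\log(1/s)$, averaged over the *training* law.

**Proposition 3 (Diverting mass).** *Let $d\ge3$, let $\Pi$ be a regular coupling and $\pi$ a probability measure, and let $z\in\mathbb R^d$ and $\eta>0$. Let $s=1/(1+\psi)$, where $\psi\ge0$ is continuous with compact support. There exist a smooth, compactly supported drift $v$, a Markov kernel $\mathrm K'$, and a measure $\Gamma$ on $\mathbb R^d\times\mathrm B(z,1)$ with first marginal $(1-s)\pi$, such that*
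$$\mathcal E(v,\Pi)\le\int\log(1/s)\,\mathrm d\Pi_0+\eta,$$
$$\|\Pi_0\otimes\mathrm K'-\Pi_0\otimes\mathrm K^\Pi\|\le\eta,\qquad\|\pi\otimes\mathrm K_v-(s\pi)\otimes\mathrm K'-\Gamma\|\le\eta.$$

The second describes what the next projection does with these outliers. For a density $\pi$, set
$$m(x')=\int\pi(y,x')\,\mathrm dy,\qquad U_\pi(x)=\frac1{m(x')}\int_{-\infty}^{x^1}\pi(y,x')\,\mathrm dy.$$
Under $\pi$, the variable $U_\pi$ is uniform on $[0,1]$ conditionally on $x'$. For large $L$, consider the events that a path starts *near* or *far*:
$$\mathsf N=\{|X_0|\le L^{1/4}\},\qquad\mathsf F=\{|X_0-L\mathbf e|\le1\}.$$
By the law of a variable *on* an event we mean its unnormalised law.

**Proposition 4 (The Markovian projection sorts outliers).** *Let $(\Pi^L)$ be couplings with finite second moments whose second marginal is a fixed density $\pi$. Suppose that, as $L\to\infty$, $\Pi^L(\mathsf N\cup\mathsf F)\to1$ and the law of $X_1$ on $\mathsf F$ tends in total variation to $\gamma(U_\pi)\pi$, for some measurable $\gamma:[0,1]\to[0,1]$. Then, with $a=1-\int_0^1\gamma$,*
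$$\big\|(\mathbf 1_{\mathsf N}\Pi_0^L)\mathrm K^{\Pi^L}-\mathbf 1_{\{U_\pi\le a\}}\pi\big\|\to0.$$

The training coupling may pair the outliers with typical points of $\pi$. The projection nevertheless reserves the whole region $\{U_\pi>a\}$ for them. When the model is run from real data, which contain almost no such outliers, this region receives almost no mass.

This creates a feedback loop, easiest to describe for unit steps. The opposite model sees almost no training paths starting in the empty region, so by Proposition 3 it can turn all the data there into outliers at vanishing cost. The existing damage sustains itself, and the budget $\delta$ is available at each step to enlarge it.

## 4 Forward-only training and the Gaussian case

**Forward-only training.** A forward-only run uses $\Pi^0=\pi_0\otimes\pi_1$ and $\Pi^{n+1}=(1-\alpha_n)\Pi^n+\alpha_n\,\pi_0\otimes\mathrm K_{v^n}$. It generates $\nu^n=\pi_0\mathrm K_{v^n}$, and it is $\delta$-accurate if $\mathcal E(v^n,\Pi^n)\le\delta$ for all $n$.

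**Proposition 5 (Forward-only error).** *Let $d\ge1$, let $\pi_0,\pi_1$ be regular, and let $\delta\in(0,1]$. Every $\delta$-accurate forward-only run satisfies $\|\nu^n-\pi_1\|\le(1+S_n)\sqrt{2\delta}$. Some such run satisfies*
$$\|\nu^n-\pi_1\|\ge c\min\{(1+S_n)\sqrt\delta,1\}\quad\text{for all }n,$$
*where $c>0$ depends only on $\pi_0,\pi_1,\varepsilon$.*

For regular data in dimension $d\ge3$, the worst-case error therefore reaches a fixed small level at flow time $\Theta(\delta^{-1/2})$ with one model, and $\Theta(\delta^{-1})$ with two.

**Gaussian case.** The drifts in Theorem 2 have large amplitudes and fine spatial structure. At small noise, a constant bias already attains the order of Theorem 1, in every dimension.

**Proposition 6 (Constant bias).** *Let $d\ge1$, $\pi_0=\pi_1=\mathcal N(0,\mathrm{Id})$ and $\alpha_k\equiv1$. Fix $n$ and take $\varepsilon=1/(n+1)$. At each step, add $\sqrt{2\varepsilon\delta}\,\mathbf e$ to the exact forward drift and subtract it from the exact backward drift. This run is $\delta$-accurate and*
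$$\mathrm H^2(\nu^n,\pi_1)\ge2-2e^{-(n+1)\delta/37}.$$

## 5 Related work

**Convergence and stability of SB solvers.** The closest work is the Gaussian computation of De Bortoli et al. (2024, Appendix I). Theorem 2 does not contradict it, but shows that its conclusion cannot be derived from a bound on the loss, even for the same marginals. Kholkin et al. (2024) observed that the bidirectional procedure interleaves IMF with Iterative Proportional Fitting (IPF), and proved convergence for bounded supports and in several Gaussian settings. Gentiloni Silveri et al. (2025) obtained exponential rates for IMF under log-concavity assumptions and a large time horizon. Both use exact projections. For IPF, Deligiannidis et al. (2024) and Maeda et al. (2025) study the effect of perturbed or sampled marginals, rather than a new regression error at each step.

**Compounding errors.** Error growth under distribution shift is classical in imitation learning (Ross and Bagnell, 2010). The idea that squared Hellinger errors add along a chain, up to a constant, appears in Jayram (2009) and underlies the analysis of Foster et al. (2024). There, all one-step errors are averaged under the same process. Here the averaging law switches sides at every step, and the divergence (5) handles this with the optimal constant. Repeated training of a single model on synthetic data is studied by Barzilai and Shamir (2025) and Khelifa et al. (2026).

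**Tools.** Proposition 3 uses Doob's $h$-transform and the classical fact that Brownian motion misses points. Proposition 4 uses the conservation of the distribution function under one-dimensional transport.

## 6 Discussion

For regular data in dimension $d\ge3$, we have determined the worst-case growth of the marginal error along the bidirectional flow. A guarantee that is uniform in flow time must use more than a bound on the loss, for instance a constraint on the drift or on the location of the generated samples.

Our results have several limitations. Theorem 2 concerns the worst drifts compatible with a given loss, and does not say that gradient descent finds them. Theorem 1 controls the marginals and not the coupling. We leave open the exact constant for non-unit stepsizes, and the lower bound at fixed noise when $d\le2$.

## References

- Barzilai, D. and Shamir, O. (2025). When models don't collapse: On the consistency of iterative MLE. arXiv:2505.19046.
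- Brunick, G. and Shreve, S. (2013). Mimicking an Itô process by a solution of a stochastic differential equation. *Annals of Applied Probability*, 23(4).
- De Bortoli, V., Korshunova, I., Mnih, A., and Doucet, A. (2024). Schrödinger Bridge Flow for unpaired data translation. *NeurIPS*. arXiv:2409.09347.
- Deligiannidis, G., De Bortoli, V., and Doucet, A. (2024). Quantitative uniform stability of the iterative proportional fitting procedure. *Annals of Applied Probability*. arXiv:2108.08129.
- Foster, D. J., Block, A., and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.
- Gentiloni Silveri, M., Conforti, G., and Durmus, A. (2025). Exponential convergence guarantees for Iterative Markovian Fitting. *NeurIPS*. arXiv:2510.20871.
- Jayram, T. S. (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*.
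- Karatzas, I. and Shreve, S. (1991). *Brownian Motion and Stochastic Calculus*. Springer.
- Khelifa, N. B., Turner, R. E., and Venkataramanan, R. (2026). Quantifying error propagation and model collapse in diffusion models. arXiv:2602.16601.
- Kholkin, S. et al. (2024). Diffusion & adversarial Schrödinger bridges via Iterative Proportional Markovian Fitting. arXiv:2410.02601.
- Léonard, C. (2012). Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*.
- Maeda, I., Yao, R., and Nitanda, A. (2025). Statistical analysis of the Sinkhorn iterations for two-sample Schrödinger bridge estimation. arXiv:2510.22560.
- Peluchetti, S. (2023). Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *Journal of Machine Learning Research*, 24.
- Ross, S. and Bagnell, J. A. (2010). Efficient reductions for imitation learning. *AISTATS*.
- Shi, Y., De Bortoli, V., Campbell, A., and Doucet, A. (2023). Diffusion Schrödinger bridge matching. *NeurIPS*.

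## A Appendix organisation

Appendix B recalls three standard facts and proves Theorem 1. Propositions 3 and 4 are proved in Appendices C and D, and are combined in Appendix E to prove Theorem 2. Appendix F contains the proofs for Section 4.

## B Preliminaries and upper bound

### B.1 Standard facts

**Marginals.** The process (1) satisfies $\mathrm dX_t=V_t\,\mathrm dt+\sqrt\varepsilon\,\mathrm dB_t$ in the filtration enlarged by $X_1$. Moreover $\mathbb E\int_0^1|V_t|\,\mathrm dt<\infty$, and $\mathbb E\int_0^T|V_t|^2\mathrm dt<\infty$ for $T<1$. The mimicking theorem (Brunick and Shreve, 2013, Corollary 3.7) states that replacing an integrable drift by its conditional expectation given $X_t$ yields an equation with a weak solution having the same time marginals. This solution is $\mathbb M^\Pi$.

**Girsanov bound.** At starting points from which (3) has no solution, set $\mathrm K_v=\mathrm K^\Pi$ by convention. This does not change the law of any model in a run. Then
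$$\int\mathrm{KL}\big(\mathrm K^\Pi(x,\cdot)\,|\,\mathrm K_v(x,\cdot)\big)\,\mathrm d\Pi_0(x)\le\mathcal E(v,\Pi).\tag{6}$$
To see this, apply Girsanov's theorem up to the earlier of $1-1/j$ and the time at which $\int_0^t(|v|^2+|v^\Pi|^2)$ reaches $j$. If $\mathcal E(v,\Pi)<\infty$, these times increase to $1$ almost surely under $\mathbb M^\Pi$. Let $j\to\infty$ and use data processing.

**Regular couplings.** A measure with finite second moment is regular exactly when its KL divergence from a standard Gaussian is finite. Regularity is therefore preserved by finite mixtures and by taking marginals. If $\pi$ is regular and $v$ is bounded, then $\pi\otimes\mathrm K_v$ is regular by Girsanov's theorem.

Let $\mathrm K_0(x,\cdot)=\mathcal N(x,\varepsilon\mathrm{Id})$. For regular $\Pi$,
$$\mathrm{KL}(\Pi_0\otimes\mathrm K^\Pi\,|\,\Pi_0\otimes\mathrm K_0)\le\mathcal E(0,\Pi)\le\mathrm{KL}(\Pi\,|\,\Pi_0\otimes\mathrm K_0)<\infty.\tag{7}$$
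The first inequality is (6). For the second, the right-hand side is the relative entropy of (1) with respect to scaled Brownian motion started from $\Pi_0$. It equals $(2\varepsilon)^{-1}\mathbb E\int_0^1|\mathbb E[V_t\mid X_{[0,t]}]|^2\mathrm dt$ (Léonard, 2012), and Jensen's inequality concludes.

In particular $v^\Pi\in\mathrm L^2(\rho_t\,\mathrm dx\,\mathrm dt)$. Hence drifts in $\mathrm C_c^\infty((0,1)\times\mathbb R^d)$ achieve arbitrarily small excess loss on a regular coupling.

### B.2 Proof of Theorem 1

Let $g(z)=z(2-\log z)$ for $0\le z\le1$ and $g(z)=2+\log z$ for $z\ge1$. Then (5) reads $\mathrm D=2-\int a\,g(b/a)$. The function $g$ is concave, with $g(1)=2$ and $g(z)/z\to0$ at infinity. So $\mathrm D$ is an $f$-divergence: it is jointly convex and satisfies the data processing inequality. It is symmetric by (5). Finally $\mathrm H^2\le\mathrm D$, because
$$2\sqrt{ab}=2\min(a,b)\,e^{|\log(a/b)|/2}\ge\min(a,b)\big(2+|\log(a/b)|\big).$$

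**Lemma 7 (One inexact step).** *For probability measures $\mu,\nu$ and Markov kernels $\mathrm K,\mathrm K'$ on $\mathbb R^d$,*
$$\mathrm D(\mu\mathrm K,\nu\mathrm K')\le\mathrm D(\mu,\nu)+\int\mathrm{KL}\big(\mathrm K(x,\cdot)\,|\,\mathrm K'(x,\cdot)\big)\,\mathrm d\mu(x).$$

*Proof.* The function $G=g-\log$ is constant on $[1,\infty)$. On $(0,1]$ we have $G''(z)=z^{-2}-z^{-1}\ge0$ and $G'(1)=0$. Thus $G$ is convex and non-increasing.

Let $a,b$ be densities of $\mu,\nu$, and assume that the right-hand side of the claim is finite. Fix $x$ with $a(x)>0$ and finite KL divergence, and let $z=b(x)/a(x)$. Let $u$ be the density of the absolutely continuous part of $\mathrm K'(x,\cdot)$ with respect to $\mathrm K(x,\cdot)$. Under $\mathrm K(x,\cdot)$ we have $\mathbb E[u]\le1$. If $z>0$, Jensen's inequality gives $\mathbb E[G(zu)]\ge G(z)$, that is,
$$\mathbb E[g(zu)]\ge g(z)+\mathbb E[\log u]=g(z)-\mathrm{KL}\big(\mathrm K(x,\cdot)\,|\,\mathrm K'(x,\cdot)\big).$$
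This also holds for $z=0$. Integrating against $\mu$ gives the claimed bound for $\mathrm D(\mu\otimes\mathrm K,\nu\otimes\mathrm K')$, and data processing concludes. ∎

Let $D_n=\max\{\mathrm D(\Pi_0^{n,\to},\pi_0),\mathrm D(\Pi_0^{n,\leftarrow},\pi_1)\}$, so that $D_0=0$. By (4), $\Pi_1^{n,\to}=\pi_1$ and $\Pi_1^{n,\leftarrow}=\pi_0$ for all $n$.

Apply Lemma 7 with $\mu=\Pi_0^{n,\to}$, $\nu=\pi_0$, $\mathrm K=\mathrm K^{\Pi^{n,\to}}$ and $\mathrm K'=\mathrm K_{v^{n,\to}}$. With (6), this gives
$$\mathrm D(\pi_1,\nu^n)\le D_n+\delta_n.$$
The same holds for the backward model. Since $\Pi_0^{n+1,\leftarrow}=(1-\alpha_n)\Pi_0^{n,\leftarrow}+\alpha_n\nu^n$, and likewise in the other direction, symmetry and convexity give
$$D_{n+1}\le(1-\alpha_n)D_n+\alpha_n(D_n+\delta_n).$$
Hence $D_n\le\sum_{k<n}\alpha_k\delta_k$, and $\mathrm H^2\le\mathrm D$ concludes the proof. ∎

## C Diverting mass

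We prove Proposition 3. The drift first gathers the diverted mass at finitely many points, and then carries it to $z$ inside thin tubes.

**Construction.** Fix $\eta'>0$. By Appendix B.1, there is $w\in\mathrm C_c^\infty((0,1)\times\mathbb R^d)$ with $\mathcal E(w,\Pi)\le\eta'$. Set $\mathrm K'=\mathrm K_w$. By (6) and Pinsker's inequality,
$$\|\Pi_0\otimes\mathrm K'-\Pi_0\otimes\mathrm K^\Pi\|\le\sqrt{2\eta'}.$$

Let $\phi_b$ be the density of $\mathcal N(0,b\,\mathrm{Id})$. Choose $\tau\in(0,1/2)$ so small that $w$ vanishes for $t\notin(\tau,1-\tau)$, that $4\varepsilon\tau d\le\eta'$, and that $\sup|\psi*\phi_{\varepsilon\tau}-\psi|<\eta'$. Approximating the convolution by a Riemann sum gives finitely many distinct points $y_j$ and weights $\omega_j>0$ such that
$$h_t(x)=1+\sum_j\omega_j\,\phi_{\varepsilon(\tau-t)+\sigma^2}(x-y_j),\qquad t\in[0,\tau],$$
satisfies $\sup|h_0-1-\psi|\le\eta'$ for all small $\sigma>0$.

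For $t\in[\tau,1-\tau]$, let $y_j(t)$ move at constant velocity from $y_j$ to $z+\zeta y_j$, where $\zeta>0$ is such that $\zeta|y_j|\le1/4$ for all $j$. The difference $y_i(t)-y_j(t)$ is a positive multiple of $y_i-y_j$, so the balls $\mathrm B(y_j(t),\sigma^{9/10})$ are disjoint for small $\sigma$. Define the bounded drift
$$v_t(x)=\begin{cases}\varepsilon\nabla\log h_t(x)&\text{if }t\le\tau,\\[2pt] \dot y_j-\dfrac{\varepsilon}{2\sigma^2}(x-y_j(t))&\text{if }\tau<t\le1-\tau\text{ and }x\in\mathrm B(y_j(t),\sigma^{9/10}),\\[2pt] w_t(x)&\text{otherwise.}\end{cases}$$
We now let $\sigma\to0$ with everything else fixed.

**Loss.** Since $\partial_th+\frac\varepsilon2\Delta h=0$, Itô's formula for $\log h_t(X_t)$ under $\mathbb M^\Pi$ gives
$$\frac1{2\varepsilon}\mathbb E\!\int_0^\tau|v-v^\Pi|^2\mathrm dt=\frac1{2\varepsilon}\mathbb E\!\int_0^\tau|v^\Pi|^2\mathrm dt+\mathbb E[\log h_0(X_0)-\log h_\tau(X_\tau)].$$
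The first term on the right is the loss of $w$ on $[0,\tau]$. As $h_\tau\ge1$, the second is at most $\int\log(1/s)\,\mathrm d\Pi_0+\eta'$.

On $[\tau,1-\tau]$ we have $\rho_t\le\sup\phi_{\varepsilon\tau(1-\tau)}$. The difference $v-w$ is $O(\sigma^{-11/10})$ on a set of volume $O(\sigma^{9d/10})$ and vanishes elsewhere. Therefore
$$\int_\tau^1\!\!\int|v-w|^2\rho_t\,\mathrm dx\,\mathrm dt=O(\sigma^{(9d-22)/10}),$$
which tends to zero because $d\ge3$. Altogether,
$$\limsup_{\sigma\to0}\mathcal E(v,\Pi)\le\int\log(1/s)\,\mathrm d\Pi_0+2\eta'.$$

**Law of the model.** Fix a starting point $x$. On $[0,\tau]$, the solution has density $h_\tau(X_\tau)/h_0(x)$ with respect to scaled Brownian motion. The terms of $h_\tau$ split its law into components, which we follow after time $\tau$ by the Markov property.

The constant term has weight $1/h_0(x)$. This component evolves as the diffusion with drift $w$ until it enters a tube. That diffusion almost surely meets none of the curves $y_j(\cdot)$, by Girsanov's theorem and because Brownian motion misses points. By continuity of paths, its probability of entering a tube tends to zero. So the terminal law of this component tends to $\mathrm K_w(x,\cdot)$ in total variation.

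In the $j$th component, $X_\tau$ is Gaussian with mean $y_j+O(\sigma^2)$ and covariance at most $\sigma^2\mathrm{Id}$. Until it leaves the tube, $(X_t-y_j(t))/\sigma$ follows, in the time variable $r=(t-\tau)/\sigma^2$, the Ornstein–Uhlenbeck equation
$$\mathrm dZ_r=-\tfrac\varepsilon2Z_r\,\mathrm dr+\sqrt\varepsilon\,\mathrm dB_r.$$
The suprema of $|Z|$ over unit intervals have uniformly bounded moments of order $30$. The probability that $|Z|$ reaches $\sigma^{-1/10}$ before time $\sigma^{-2}$ is therefore $O(\sigma^{-2}\sigma^3)$. Hence $|X_{1-\tau}-z|\le1/2$ with probability tending to one. The drift vanishes after time $1-\tau$, so Chebyshev's inequality gives $|X_1-z|\le1$ except with probability $\eta'+o(1)$.

Consider the normalised terminal law of the components indexed by $j$, with its mass outside $\mathrm B(z,1)$ moved to $z$. Let $\Gamma$ be the joint measure with this kernel and first marginal $(1-s)\pi$. Since $|1/h_0-s|\le\eta'$, dominated convergence in $x$ gives
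$$\limsup_{\sigma\to0}\|\pi\otimes\mathrm K_v-(s\pi)\otimes\mathrm K'-\Gamma\|\le4\eta'.$$

**Smoothing.** Choose $\eta'$ and then $\sigma$ so that the three claimed inequalities hold strictly. Approximate $v$ almost everywhere by uniformly bounded, smooth, compactly supported drifts. Their losses converge by dominated convergence, and their path laws converge in total variation by Girsanov's theorem. This concludes the proof. ∎

## D Sorting by the Markovian projection

We prove Proposition 4. Write $U=U_\pi$ and $\mathbb M=\mathbb M^{\Pi^L}$. The outliers meet the other particles only during a final time interval of length of order $1/L$. On that interval the noise is negligible, and the conditional distribution function along $\mathbf e$ is almost conserved.

**Test function.** Let $p=(1-\gamma(U))\pi/m$ and $q=\gamma(U)\pi/m$, both set to zero where $m(x')\notin(0,\infty)$. On every other line parallel to $\mathbf e$, their integrals are $a$ and $1-a$.

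Fix $\eta>0$. Truncation and mollification give smooth $\tilde p,\tilde q\ge0$, supported in some ball $\mathrm B(0,R)$, such that
$$\int\tilde p(y,x')\,\mathrm dy\le a\ \text{ for all }x',\qquad\int\big(|\tilde p-p|+|\tilde q-q|\big)\,m(x')\,\mathrm dx\le\eta.\tag{8}$$
Write $q_u=q(\cdot-u\mathbf e)$ and $\tilde q_u=\tilde q(\cdot-u\mathbf e)$, and set
$$\Phi(u,x)=\int_{-\infty}^{x^1}(\tilde p+\tilde q_u)(y,x')\,\mathrm dy.$$
Fix $T>R+1$. Let $t_*=1-T/L$, and write $u=L(1-t)\in[0,T]$ for $t\in[t_*,1]$. Below, $o(1)$ refers to $L\to\infty$, and constants may depend on $\Phi$ and $T$ unless stated otherwise.

**Before time $t_*$.** Let $\hat x_t(x)=\mathbb E[X_1\mid X_t=x]$, computed under (1). Under $\mathbb M$,
$$\mathrm d\Big(\frac{X_t}{1-t}\Big)=\frac{\hat x_t(X_t)}{(1-t)^2}\,\mathrm dt+\frac{\sqrt\varepsilon}{1-t}\,\mathrm dB_t.$$
Since $\mathbb M$ has the marginals of (1), $\mathbb E_{\mathbb M}|\hat x_t(X_t)|\le\int|x|\,\mathrm d\pi$. Integrating in time gives
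$$\mathbb E_{\mathbb M}\big|X_{t_*}-(T/L)X_0\big|\le C_0:=\int|x|\,\mathrm d\pi+\sqrt{\varepsilon d},$$
where $C_0$ does not depend on $T$ or $L$.

On $\mathsf N$ we have $(T/L)|X_0|\le1$ for large $L$. Moreover $\Phi(T,x)\le a$ whenever $x^1\le T-R$. Markov's inequality yields
$$\mathbb M\big(\mathsf N,\ \Phi(T,X_{t_*})>a\big)\le\frac{C_0}{T-R-1}.\tag{9}$$

**After time $t_*$.** Apply Itô's formula to $\Phi(L(1-t),X_t)$ under $\mathbb M$. The derivatives of $\Phi$ are bounded, so the martingale and Laplacian terms are $o(1)$ in $\mathrm L^1$. Hence
$$\mathbb E_{\mathbb M}|\Phi(0,X_1)-\Phi(T,X_{t_*})|\le\int_{t_*}^1\|\Lambda_t\|\,\mathrm dt+o(1),\qquad\Lambda_t=\big(L\tilde q_u+v_t^{\Pi^L}\!\cdot\nabla\Phi\big)\rho_t.$$
In terms of the process (1), this signed measure is
$$\Lambda_t(\mathrm dx)=\mathbb E\big[L\tilde q_u(X_t)+V_t\cdot\nabla\Phi(u,X_t)\,;\,X_t\in\mathrm dx\big].$$
As $\int_{t_*}^1\mathbb E|\beta_t|/(1-t)\,\mathrm dt=o(1)$, we may replace $V_t$ by $X_1-X_0$. We split the expectation over $\mathsf N$, $\mathsf F$ and the remaining event $\mathsf J$.

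*The event $\mathsf J$.* The derivative $\partial_i\Phi$ vanishes unless $|x^i|\le R+T$, and (1) gives
$$|X_1^i-X_0^i|\cdot\mathrm{Leb}\{t:|X_t^i|\le R+T\}\le2\big(R+T+\sqrt\varepsilon\,\sup\nolimits_t|\beta_t|\big).$$
Also $\int_{t_*}^1L\tilde q_u(X_t)\,\mathrm dt\le T\sup\tilde q$. Since $\beta$ is independent of $\mathsf J$, this event contributes $O(\Pi^L(\mathsf J))=o(1)$.

*The events $\mathsf N$ and $\mathsf F$.* We may replace $X_1-X_0$ by $0$ on $\mathsf N$ and by $-L\mathbf e$ on $\mathsf F$, at a total cost of $O(L^{-3/4})$. Let $\rho_t^{\mathsf N},\rho_t^{\mathsf F}$ be the densities of $X_t$ on these events. Using $\partial_1\Phi=\tilde p+\tilde q_u$, we obtain
$$\int_{t_*}^1\|\Lambda_t\|\,\mathrm dt\le\int_0^T\big\|\tilde q_u\,\rho_t^{\mathsf N}-\tilde p\,\rho_t^{\mathsf F}\big\|\,\mathrm du+o(1).\tag{10}$$

Fix $u\in(0,T]$. Given the endpoints, $X_t$ is Gaussian with standard deviation of order $L^{-1/2}$. Its mean is within $(u/L)(L^{1/4}+|X_1|)$ of $X_1$ on $\mathsf N$, and of $X_1+u\mathbf e$ on $\mathsf F$. Moving the mean to these points changes the law by $O(L^{-1/4})$ in total variation, after averaging over the endpoints.

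By assumption, the laws of $X_1$ on $\mathsf N$ and on $\mathsf F$ tend to $mp$ and $mq$. Since shrinking Gaussians are an approximate identity in $\mathrm L^1$, it follows that $\rho_t^{\mathsf N}\to mp$ and $\rho_t^{\mathsf F}\to mq_u$ in $\mathrm L^1$. By bounded convergence, the integral on the right of (10) tends to
$$\int_0^T\!\!\int|\tilde q_up-\tilde pq_u|\,m\,\mathrm dx\,\mathrm du\le\int_{\mathbb R}\!\int\big(|\tilde q_u-q_u|\,p+q_u|p-\tilde p|\big)\,m\,\mathrm dx\,\mathrm du\le\eta.$$
The last inequality follows from Fubini's theorem and (8). We have shown that
$$\limsup_{L\to\infty}\mathbb E_{\mathbb M}|\Phi(0,X_1)-\Phi(T,X_{t_*})|\le\eta.\tag{11}$$

**Conclusion.** Under $\mathbb M$ we have $X_1\sim\pi$, so (8) gives $\mathbb E_{\mathbb M}|\Phi(0,X_1)-U(X_1)|\le\eta$. With (9) and (11),
$$\limsup_{L\to\infty}\mathbb E_{\mathbb M}\big[(U(X_1)-a)_+\,;\,\mathsf N\big]\le2\eta+\frac{C_0}{T-R-1}.$$
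Let $T\to\infty$ and then $\eta\to0$. As $U(X_1)$ is uniform, we get $\mathbb M(\mathsf N,\,U(X_1)>a)\to0$.

The law of $X_1$ on $\mathsf N$ under $\mathbb M$ is $(\mathbf 1_{\mathsf N}\Pi_0^L)\mathrm K^{\Pi^L}$. It is dominated by $\pi$, its mass tends to $a=\pi(U\le a)$, and its mass on $\{U>a\}$ tends to zero. It therefore converges in total variation to $\mathbf 1_{\{U\le a\}}\pi$. ∎

## E Proof of the lower bound

### E.1 A scalar recursion

Note that $\kappa\le1/5$ and $\kappa<\delta$. We define functions $r_n:[0,1]\to[0,1]$, which will be the limiting density ratios between the training law and the data. Set $r_0=1$ and
$$a_n=\int_0^1r_n,\qquad\lambda_n=1-\min\{\kappa/a_n,\sqrt\kappa\},\qquad r_{n+1}=(1-\alpha_n)r_n+\alpha_n\lambda_n\mathbf 1_{[0,a_n]}.$$
Then
$$a_n-a_{n+1}=\alpha_na_n(1-\lambda_n)\le\alpha_n\kappa.$$
The sequences $a_n$ and $\lambda_n$ are positive and non-increasing. Since $1-\lambda_n\ge\kappa$, we have $a_n\le e^{-\kappa S_n}$.

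**Lemma 8 (Cost of one step).** *With the convention $0\log(1/0)=0$, for every $n$,*
$$\ell_n:=\int_0^1r_n\log\frac1{\lambda_nr_n}<\delta.$$

*Proof.* We have $\ell_n=a_n\log(1/\lambda_n)+\int_0^1r_n\log(1/r_n)$. The first term is at most $a_n(1-\lambda_n)/\lambda_n\le\kappa(1+2\sqrt\kappa)$. The second vanishes if $n=0$, so let $n\ge1$.

On $[0,a_{n-1}]$, the function $r_n$ equals a constant $b_n\in[\lambda_{n-1},1]$. Since $b\log(1/b)\le1-b$, this interval contributes at most $a_{n-1}(1-\lambda_{n-1})\le\kappa$.

Let $P_k=\prod_{j=k}^{n-1}(1-\alpha_j)$. For $1\le k\le n-1$, we have $r_n=b_kP_k$ on $(a_k,a_{k-1}]$, an interval of length at most $\alpha_{k-1}\kappa$. Note that $\alpha_{k-1}P_k=P_k-P_{k-1}$ and $1-b_k\le\sqrt\kappa$. Omitting the terms with $P_k=0$, these intervals contribute at most
$$\kappa\sum_k(P_k-P_{k-1})\Big(\log\frac1{P_k}+\sqrt\kappa\Big)\le\kappa\int_0^1\Big(\log\frac1y+\sqrt\kappa\Big)\mathrm dy=\kappa(1+\sqrt\kappa).$$
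They contribute nothing if $\alpha_j\equiv1$. In both cases $\ell_n\le\kappa(c_\star+3\sqrt\kappa)<\delta$. ∎

### E.2 Proof of Theorem 2

We construct drifts that depend on an integer $L$, and let $L\to\infty$. Limits of measures are in total variation. To treat both directions at once, let $(\pi,\pi')$ be $(\pi_0,\pi_1)$ for the forward model and $(\pi_1,\pi_0)$ for the backward model.

**Induction hypothesis.** At step $n$, each of the two training couplings $\Pi$ is regular and satisfies
$$\mathbf 1_{\mathsf N}\Pi_0\to r_n(U_\pi)\,\pi,\qquad\text{law of }X_1\text{ on }\mathsf F\ \to\ \gamma_n(U_{\pi'})\,\pi',\tag{12}$$
for some $\gamma_n:[0,1]\to[0,1]$ with $\int_0^1\gamma_n=1-a_n$. The two limiting masses add up to one, so $\Pi(\mathsf N\cup\mathsf F)\to1$. The hypothesis holds at $n=0$ with $\gamma_0=0$.

**Choice of the drift.** Let $s=\lambda_nr_n(U_\pi)$. Truncate $1/s-1$ and approximate the result boundedly by continuous functions with compact support. This gives functions $s_i=1/(1+\psi_i)$, as in Proposition 3, with
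$$s_i\to s\ \text{ in }\mathrm L^1(\pi),\qquad\limsup_{i\to\infty}\int\log(1/s_i)\,r_n(U_\pi)\,\mathrm d\pi\le\ell_n.$$
For fixed $i$, the function $\log(1/s_i)$ is bounded with compact support. By (12), its integral against $\Pi_0$ converges to its integral against $r_n(U_\pi)\pi$.

Let $i=i(L)$ tend to infinity slowly enough, and apply Proposition 3 with $s_i$, $z=L\mathbf e$ and $\eta=1/L$. By Lemma 8, the resulting drift $v$ satisfies
$$\limsup_{L\to\infty}\mathcal E(v,\Pi)\le\ell_n<\delta.\tag{13}$$

**Law of the model.** By (12), $\|s_i\pi-\lambda_n\mathbf 1_{\mathsf N}\Pi_0\|\to0$. Since $\Pi_1=\pi'$, Propositions 3 and 4 give
$$(s_i\pi)\mathrm K'=\lambda_n(\mathbf 1_{\mathsf N}\Pi_0)\mathrm K^\Pi+o(1)\to\lambda_n\mathbf 1_{\{U_{\pi'}\le a_n\}}\pi'.\tag{14}$$
This limit does not depend on $L$, so its mass outside $\mathrm B(0,L^{1/4})$ tends to zero. Up to $o(1)$, the rest of $\pi\otimes\mathrm K_v$ is the measure $\Gamma$. Its second marginal is supported in $\mathrm B(L\mathbf e,1)$, and its first marginal tends to $(1-\lambda_nr_n(U_\pi))\pi$.

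Consequently $(\pi\otimes\mathrm K_v)^\top$ satisfies (12) for the opposite direction, with $\lambda_n\mathbf 1_{[0,a_n]}$ in place of $r_n$ and $1-\lambda_nr_n$ in place of $\gamma_n$. It is regular because $v$ is bounded. By (4), the hypothesis holds at step $n+1$ with
$$\gamma_{n+1}=(1-\alpha_n)\gamma_n+\alpha_n(1-\lambda_nr_n),$$
whose integral is $1-a_{n+1}$.

**Conclusion.** By (14), up to $o(1)$, the law $\nu^n$ is the sum of $\lambda_n\mathbf 1_{\{U_{\pi_1}\le a_n\}}\pi_1$ and a measure on $\mathrm B(L\mathbf e,1)$. Since $\pi_1(\mathrm B(L\mathbf e,1))\to0$ and $\lambda_n<1$,
$$\lim_{L\to\infty}\mathrm H^2(\nu^n,\pi_1)=2-2a_n\sqrt{\lambda_n}>2-a_n(1+\lambda_n),$$
$$\limsup_{L\to\infty}\nu^n(\mathsf C)\le\lambda_na_n<e^{-\kappa S_n}.$$
If $a_n\ge\sqrt\kappa$, then $a_k(1-\lambda_k)=\kappa$ for all $k\le n$. In that case $a_n=1-\kappa S_n$ and $2-a_n(1+\lambda_n)=(1+2S_n)\kappa$. Otherwise $2-a_n(1+\lambda_n)\ge2-2\sqrt\kappa$.

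These inequalities and (13) are strict, so one large $L$ works for all $n\le\bar n$. After step $\bar n$, continue with any smooth, compactly supported drifts of loss at most $\delta$. They exist by Appendix B.1. ∎

## F Forward-only training and constant bias

### F.1 Proof of Proposition 5

**Upper bound.** Here $\Pi_0^n=\pi_0$. By (6) and Pinsker's inequality, $\|\nu^n-\Pi_1^n\|\le\sqrt{2\delta}$. Hence $\|\Pi_1^{n+1}-\Pi_1^n\|\le\alpha_n\sqrt{2\delta}$, and the triangle inequality concludes.

**Construction.** Let $\theta=\sqrt\delta/2$ and $f(x)=\sin x^1$. At step $n$, write $\mathrm K=\mathrm K^{\Pi^n}$ and set $h_t(x)=\mathbb E[1+\theta f(X_1)\mid X_t=x]$ under $\mathbb M^{\Pi^n}$. The drift $v^{\Pi^n}$ is smooth on $(0,1)\times\mathbb R^d$, so $h$ is smooth there by parabolic regularity.

Let $v^n=v^{\Pi^n}+\varepsilon\nabla\log h$. This Doob transform reweights $\mathbb M^{\Pi^n}$ by
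$$\omega=\frac{1+\theta f(X_1)}{1+\theta\,\mathrm Kf(X_0)},\qquad|\omega-1|\le4\theta.$$
Itô's formula gives $\mathcal E(v^n,\Pi^n)=-\mathbb E[\log\omega]$. This is at most $\theta^2\le\delta$, because $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$. The mean of $f$ increases by
$$\Delta_n:=\int f\,\mathrm d(\nu^n-\Pi_1^n)=\theta\int\frac{\mathrm{Var}_{\mathrm K(x,\cdot)}(f)}{1+\theta\,\mathrm Kf(x)}\,\mathrm d\pi_0(x)\ge0.$$

**Lower bound on the variance.** Let $\mathbb Q=\pi_0\otimes\mathrm K_0$ and $J_n=1+\mathrm{KL}(\Pi^n|\mathbb Q)$, so that $J_0<\infty$. Let $p$ be the density of $\pi_0\otimes\mathrm K$ with respect to $\mathbb Q$. By (7), $\int p\log p\,\mathrm d\mathbb Q\le J_n-1$, and so $\int|p\log p|\,\mathrm d\mathbb Q\le J_n$. It follows that
$$1+\int\omega p\log(\omega p)\,\mathrm d\mathbb Q\le J_n+4\theta J_n+4\theta\le(1+8\theta)J_n.$$
By convexity, $J_{n+1}\le(1+8\theta\alpha_n)J_n$. Thus every $\Pi^n$ is regular, and $J_n\le e^8J_0$ as long as $\theta S_n\le1$.

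Let $\mathsf A=\{|f(X_1)-\mathrm Kf(X_0)|\le\zeta\}$. Under $\mathbb Q$ and given $X_0$, the first coordinate of $X_1$, taken modulo the period of the sine, has a uniformly bounded density. Hence $\mathbb Q(\mathsf A)\to0$ as $\zeta\to0$, uniformly in $\mathrm K$. If $\theta S_n\le1$, the entropy inequality gives
$$(\pi_0\otimes\mathrm K)(\mathsf A)\le\frac{e^8J_0}{\log(1/\mathbb Q(\mathsf A))}\le\frac12$$
for some $\zeta>0$ that depends only on $J_0$ and $\varepsilon$. Then $\Delta_n\ge\theta\zeta^2/4$.

Finally,
$$\|\nu^n-\pi_1\|\ge\int f\,\mathrm d(\nu^n-\pi_1)=\Delta_n+\sum_{k<n}\alpha_k\Delta_k\ge\frac{\zeta^2}4\min\{\theta(1+S_n),1\}.\qquad∎$$

### F.2 Proof of Proposition 6

Let $\theta=\sqrt{2\varepsilon\delta}$. By (2), each loss equals $\theta^2/(2\varepsilon)=\delta$.

Suppose that the forward training coupling at step $k$ is Gaussian, with means $(-\mu_{k-1}\mathbf e,0)$, identity marginal covariances, and cross-covariance $c\,\mathrm{Id}$, where $c\in[0,1)$ and $\mu_{k-1}\ge0$. Suppose also that the backward coupling is its image under $x\mapsto-x$. Both hold at $k=0$ with $\mu_{-1}=0$.

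Each coordinate of (1) then has variance
$$\sigma_t^2=(1-t)^2+t^2+(2c+\varepsilon)t(1-t)\in[1/2,5/4].$$
The exact drift is affine. Since it reproduces this variance, its slope is $\dot\sigma_t/\sigma_t-\varepsilon/(2\sigma_t^2)$. Its propagator from time $t$ to time $1$ is
$$G_t=\frac1{\sigma_t}\exp\Big(-\frac\varepsilon2\int_t^1\sigma_y^{-2}\,\mathrm dy\Big)\ge\frac2{\sqrt5}e^{-\varepsilon},\qquad e^{-\varepsilon}\le G_0<1.$$

The biased forward model, started from $\mathcal N(0,\mathrm{Id})$, thus has cross-covariance $G_0\mathrm{Id}$ and terminal law $\mathcal N(\mu_k\mathbf e,\mathrm{Id})$, where
$$\mu_k=G_0\mu_{k-1}+\theta\int_0^1G_t\,\mathrm dt\ge e^{-\varepsilon}\Big(\mu_{k-1}+\frac{2\theta}{\sqrt5}\Big).$$
The backward model is its image under $x\mapsto-x$, which completes the induction.

With $\varepsilon=1/(n+1)$, we obtain $\mu_n\ge2(n+1)\theta/(e\sqrt5)$. Therefore $\mu_n^2/8\ge(n+1)\delta/(5e^2)\ge(n+1)\delta/37$. The result follows from $\mathrm H^2(\nu^n,\pi_1)=2-2e^{-\mu_n^2/8}$. ∎
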